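# ON BEHAVIOR STRATEGIES UNDER IMPERFECT RECALL: A POLYNOMIAL ALGORITHM AND A SHARP SENSITIVITY BOUND FOR ADMISSIBLE SCHEMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite, two-person, zero-sum extended game is considered, with payoffs in $[0,1]$, in which the antagonist has perfect recall and the protagonist may forget. The protagonist's information collection scheme is required only to be *admissible*: its information sets are arranged in levels which increase along every play.

Utgoff and Kashyap gave an algorithm for perfect-recall schemes. For other schemes they bounded the loss at an equilibrium point by its "recall-sensitivity," and offered a heuristic for finding such points. Their bound can fail when information sets go unreached.

An algorithm is developed here for every admissible scheme. In time polynomial in the size of the game tree and in $1/\epsilon$, it returns a behavior strategy on that scheme together with a reply for the antagonist. The return guaranteed by the strategy is within $\tau+2\epsilon$ of the best that any mixed strategy on the scheme can guarantee. Here $\tau$ is the *regret-sensitivity* of the returned pair, which never exceeds its recall-sensitivity. The same strategy obeys a corresponding bound against every finer scheme.

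The bound is sharp in the worst case. Behavior strategies cannot always achieve a smaller multiple of the largest regret-sensitivity in the game. Unless P = NP, no polynomial algorithm achieves a smaller multiple even in games where the antagonist never moves.

## CHAPTER 1. INTRODUCTION

### 1.1 General Problem

We consider a finite zero-sum game between a protagonist and an antagonist, in which nature makes some moves under known probabilities. The *quality* of a strategy for the protagonist is the least expected return to which the antagonist can hold it.

A protagonist who must store his strategy has reason to forget, since a coarser information collection scheme $R$ has fewer information sets. Two questions then arise:

(i) how far must a behavior strategy on $R$ fall below the best mixed strategy on $R$ (an *$R$-solution*), or below the best strategy with full memory (a *solution*); and

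(ii) can a behavior strategy which falls no further be computed?

### 1.2 The Theorems of Utgoff and Kashyap

Reference 1 addresses these questions in two theorems.

(i) Its Theorem 1 is confined to perfect recall. It asserts that fictitious play, carried out on behavior strategies by dynamic programming, yields $\epsilon$-$R$-solutions.

(ii) Its Theorem 4 allows imperfect recall. Each rank of moves is handed to a separate "entity." The theorem asserts that, at an equilibrium point of the entities, the protagonist loses at most his recall-sensitivity about that point.

Only a heuristic is offered for finding these equilibrium points. Moreover, Theorem 4 is false as stated, because an equilibrium point may prescribe poor choices at information sets which it does not reach (Appendix A, Note 1). We will use neither theorem.

### 1.3 Later Work

The perfect-recall case is now solved by linear programming [2, 3]. Fictitious play for this case was put on a sound footing in reference 4, although fictitious play can be very slow [5].

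With imperfect recall the max-min problem is NP-hard [2, 6], and the general methods [7, 8] are not polynomial. The positive results closest to ours are of three kinds.

(i) Lanctot et al. [9] bound the regret of counterfactual regret minimization in "skew well-formed" games. Kroer and Sandholm [10] extend this class and sharpen the bounds. In both, the plays through merged information sets must correspond one-to-one, with matching choices by the players. Reference 11 bounds the loss of a given equilibrium of a more general abstraction.

(ii) Čermák, Lisý and Bošanský [12] obtain a guarantee by refining the scheme during the computation. The scheme is thus not fixed in advance.

(iii) Anagnostides et al. [13] compute approximate equilibria of a team against one adversary in polynomial time. Related methods find stationary points of nonconvex-concave problems [14]. By Note 1, such points need not have good quality, even under perfect recall.

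We know of no earlier polynomial algorithm which attains a sensitivity bound on every admissible scheme.

Several of our ingredients are borrowed. The identity for the difference of two returns, and the use of cautious policy changes, are from Kakade and Langford [15]. Backward optimization against fixed beliefs is from Bagnell et al. [16]. Smoothing the antagonist's reply follows Nesterov [17], and our averaging step is a Frank–Wolfe step on a logarithmic barrier, as in reference 18. The new device is a backward sweep which is interrupted once it has moved a set amount of probability. It makes the number of sweeps independent of how rarely any information set is reached.

### 1.4 Organization of the Argument

(1) We will define regret-sensitivity and give a correct sufficient condition for high quality (Chapter 2).

(2) We will construct a pair of strategies meeting that condition (Chapter 3).

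(3) We will show that the resulting bound is sharp (Chapter 4).

(4) We will estimate the sensitivity in two families of games (Chapter 5).

The longer proofs are collected in Appendix B.

### 1.5 Contributions

For admissible schemes, an antagonist with perfect recall, and payoffs in $[0,1]$, we obtain:

(i) a repaired form of Theorem 4 of reference 1, with a sensitivity that is never larger, and with a version for every finer scheme (Theorem 1);

(ii) an algorithm, polynomial in the size of the game tree and in $1/\epsilon$, which attains this bound about the pair it returns (Theorem 2); and

(iii) a proof that the coefficient of the sensitivity cannot be lowered, for any number $N\ge2$ of levels (Theorem 3).

Item (ii) is the main result. It carries the conclusion of Theorem 1 of reference 1 from perfect-recall schemes to all admissible schemes, with the sensitivity as the only added loss.

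## CHAPTER 2. A SUFFICIENT CONDITION FOR BEHAVIOR STRATEGIES OF HIGH QUALITY

### 2.0 Introduction

In this chapter we will fix our assumptions, define regret-sensitivity, and relate it to quality. We identify a scheme with the partition of moves into information sets which it induces.

### 2.1 Assumptions

**Assumption 1:** The game tree is finite, each of nature's alternatives has positive probability, and the protagonist's payoff $h(z)$ on each play $z$ lies in $[0,1]$. Where running time is discussed, these data are rational and the tree is given explicitly.

**Assumption 2:** The antagonist has perfect recall.

**Assumption 3:** The protagonist's scheme $R$ is *admissible*. That is, each of its information sets has a level in $\{1,\dots,N\}$, and the levels met along any play strictly increase.

The admissible schemes of reference 1 satisfy Assumption 3, with the protagonist's $k$th move at level $k$.

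### 2.2 An Expression for the Protagonist's Return

We describe the antagonist in sequence form [2, 3]. A *sequence* $\sigma$ is the list of his own choices leading to some point of the tree. Let $n$ be the number of sequences, including the empty one.

A strategy for the antagonist determines a *plan* $y\in[0,1]^n$, where $y_\sigma$ is the probability that he makes the choices in $\sigma$ when given the opportunity. We use the following standard facts:

(i) the set $Y$ of plans is the convex hull of the zero-one plans of pure strategies;

(ii) every plan comes from a behavior strategy, with which we identify it; and

(iii) a linear function is maximized over $Y$ by one pass of dynamic programming.

Let $x$ be a behavior strategy on $R$, and let $P_{x,y}$ be the probability law of the play. The expected return is

$$H(x,y)=\sum_\sigma F_\sigma(x)\,y_\sigma .$$

Here $F_\sigma(x)$ is the sum, over the plays $z$ on which the antagonist's sequence is $\sigma$, of $h(z)$ times the probabilities of nature's and the protagonist's choices on $z$. The quality of $x$ is $Q(x)=\min_{y\in Y}H(x,y)$.

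A scheme $R'$ *refines* $R$ if each of its sets lies in a set of $R$. The main cases are $R$ itself and the complete scheme, which forgets nothing. We write $v(R')$ for the greatest quality of a mixed strategy on $R'$.

### 2.3 The Concept of Regret-Sensitivity

Fix $x$ and $y$. Let $V(m)$ be the expected return when play starts at the point $m$ of the tree, and let $ma$ be the point reached from $m$ by alternative $a$. For a probability distribution $\nu$ on an information set $I$ of $R$, put

$$U(\nu,a)=\sum_{m\in I}\nu(m)V(ma),\qquad r(\nu)=\max_a U(\nu,a)-\sum_a x(a|I)\,U(\nu,a).$$

Thus $r(\nu)$ is the protagonist's regret at $I$ under the belief $\nu$.

Given a refinement $R'$, we define two sets of beliefs on $I$:

(i) $B(I)$ consists of the distributions $P_{x',y}(\cdot\,|\,I)$, where $x'$ is any behavior strategy on $R$ which reaches $I$ against $y$; and

(ii) $B'(I)$ consists of the distributions $P_{\pi,y}(\cdot\,|\,J)$, where $J\subseteq I$ is a set of $R'$ and $\pi$ is a pure strategy on $R'$ which reaches $J$ against $y$.

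If $B(I)$ is empty, so is $B'(I)$, and the set $I$ is disregarded.

In this notation, the recall-sensitivity of reference 1 is $rs(x,y)=\sum_k\delta_k$, where

$$\delta_k=2\max_{I\text{ of level }k}\ \max_a\ \sup_{\omega,\nu\in B(I)}\big[U(\omega,a)-U(\nu,a)\big].$$

**Definition 1:** Let $R'$ refine $R$ and let $\Lambda\ge1$. Let $\tau_k$ be the least non-negative number such that

$$r(\omega)\le\Lambda\, r(\nu)+\tau_k$$

for every $I$ of level $k$, every $\omega\in B'(I)$ and every $\nu\in B(I)$. The *regret-sensitivity* about $(x,y)$ is $\tau(x,y)=\sum_k\tau_k$. Its supremum over all pairs is denoted $\bar\tau$.

Unless we say otherwise, $R'=R$ and $\Lambda=1$.

**Property 1:** If $R'=R$, then $\tau(x,y)\le rs(x,y)$. Both vanish if $R$ has perfect recall.

**Proof:** In this case $B'(I)\subseteq B(I)$, and

$$r(\omega)-r(\nu)\le\max_a\big[U(\omega,a)-U(\nu,a)\big]+\sum_a x(a|I)\big[U(\nu,a)-U(\omega,a)\big]\le\delta_k .$$

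Under perfect recall, $B(I)$ has at most one member. ∎

The difference can be large. Suppose that the payoff equals a first choice in $\{0,1\}$, which is forgotten before a second, irrelevant, choice. Then $rs=2$ and $\tau=0$.

### 2.4 The Sufficient Condition

**Definition 2:** A pair $(x,y)$ is an *$\epsilon$-conditional equilibrium point* if:

(a) $H(x,y)\le Q(x)+\epsilon$; and

(b) for every $I$ with $B(I)$ non-empty, some $\nu\in B(I)$ has $r(\nu)\le\epsilon/N$.

Condition (b) applies at sets which $x$ seldom or never reaches. On the other hand, the belief $\nu$ need not be the one which $x$ itself induces. The algorithm will depend on this freedom.

**Theorem 1:** Under Assumptions 1–3, let $(x,y)$ be an $\epsilon$-conditional equilibrium point. Then, for every refinement $R'$ and every $\Lambda\ge1$,

$$Q(x)\ \ge\ v(R')-\tau(x,y)-(1+\Lambda)\epsilon. \tag{2.1}$$

The proof is given in Appendix B, Section 1.

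## CHAPTER 3. DETERMINATION OF CONDITIONAL EQUILIBRIUM POINTS

### 3.0 Introduction

Against a fixed $y$, condition (b) can be met by one backward pass through the levels. That pass may change $x$ so much that $y$ is no longer a good reply. We will therefore combine:

(i) an averaging step, which makes $y$ a good reply that is also stable under small changes of $x$; and

(ii) a backward sweep, which is interrupted before it changes $x$ too much.

Each interruption will raise a smoothed version of the quality by a fixed amount, so there can be only polynomially many.

### 3.1 Preliminaries

Let $1/\epsilon$ be a positive integer, and set

$$\kappa=\frac{\epsilon}{N},\qquad \mu=\frac{\epsilon}{2n},\qquad \lambda=\frac{\kappa\mu}{16},\qquad \gamma=\frac{\kappa\lambda}{4},\qquad \beta=\frac{\mu\gamma}{10}.$$

Each of these is the reciprocal of an integer. For plans $y$ with all coordinates positive, define

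$$\Phi(x,y)=H(x,y)-\mu\sum_\sigma\ln y_\sigma,\qquad \Phi_*(x)=\inf_{y}\Phi(x,y),$$

$$G(x,y)=\max_{q\in Y}\Big[H(x,y)-H(x,q)+\mu\sum_\sigma\Big(\frac{q_\sigma}{y_\sigma}-1\Big)\Big]. \tag{3.1}$$

The bracket is affine in $q$, so a pure maximizer is found by dynamic programming. It is the antagonist's best reply when each sequence carries a bonus of $\mu/y_\sigma$.

### 3.2 The Antagonist's Step

An *averaging step* replaces $y$ by $(1-\beta)y+\beta q$, where $q$ is a pure maximizer in (3.1).

**Lemma 1:** If $G(x,y)>\gamma$, an averaging step lowers $\Phi(x,y)$ by at least $\beta\gamma/2$.

**Lemma 2:** Suppose $G(x,y)\le\gamma$. Let $x'$ be another behavior strategy on $R$, and put $d_\sigma=y_\sigma\,[F_\sigma(x')-F_\sigma(x)]$. If $\sum_\sigma|d_\sigma|\le\mu/2$, then:

(i) $Q(x')\ge H(x,y)-\gamma-n\mu$; and

(ii) $\Phi_*(x')\ge\Phi_*(x)-\gamma+\sum_\sigma d_\sigma-\mu^{-1}\sum_\sigma d_\sigma^2$.

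The hypothesis of Lemma 2 measures the change in $x$ against the single plan $y$, while its conclusions hold against every reply. The proofs are given in Appendix B, Sections 2 and 3.

### 3.3 The Protagonist's Sweep

A *sweep* starts from a positive plan $y$ and a strategy $x$ whose probabilities are multiples of $\lambda$. It modifies a copy $x'$ of $x$, and keeps a counter $M$, initially zero.

The information sets are visited in order of decreasing level. At a set $I$ the sweep proceeds as follows.

(i) Put $\nu_I=P_{x,y}(\cdot\,|\,I)$ if $P_{x,y}(I)>0$. Otherwise use the belief induced by $y$ and the strategy which always chooses uniformly. In both cases $\nu_I\in B(I)$.

(ii) Compute $U(\nu_I,a)$ for each $a$, using $y$ and the current $x'$ for the continuation. Choose a maximizer $a^*$.

(iii) While some $a$ has $x'(a|I)>0$ and $U(\nu_I,a)<U(\nu_I,a^*)-\kappa$, transfer probability $\lambda$ from $a$ to $a^*$, and add $\lambda P_{x,y}(I)$ to $M$.

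The sweep is *interrupted* as soon as $M\ge\lambda$. It is *completed* if it finishes every set without interruption.

**Lemma 3:** At the end of any sweep, $M<2\lambda$, and

$$H(x',y)-H(x,y)\ge\kappa M,\qquad \sum_z\big|P_{x',y}(z)-P_{x,y}(z)\big|\le2M .$$

If the sweep is completed, then $r(\nu_I)\le\kappa$ for every $I$, the regret being that of the pair $(x',y)$.

The proof is given in Appendix B, Section 4.

### 3.4 The Interrupted Sweep Algorithm

**Step 0:** Let $x$ be any pure strategy on $R$. For each sequence $\sigma$ choose a pure plan whose $\sigma$-coordinate is 1, and let $y$ be the average of these $n$ plans.

**Step 1:** While $G(x,y)>\gamma$, make an averaging step.

**Step 2:** Make a sweep and replace $x$ by $x'$. If the sweep was interrupted, go to Step 1. If it was completed, return $(x,y)$.

### 3.5 Summary

**Theorem 2:** Under Assumptions 1–3, the algorithm stops after at most $1+128\,nN^2/\epsilon^3$ sweeps. Its running time, counted in bit operations, is polynomial in the size of the game and in $1/\epsilon$. The returned pair $(x,y)$ has the following properties.

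(i) It is an $\epsilon$-conditional equilibrium point. Hence, simultaneously for every refinement $R'$ and every $\Lambda\ge1$,

$$Q(x)\ \ge\ v(R')-\tau(x,y)-(1+\Lambda)\epsilon\ \ge\ v(R')-\bar\tau-(1+\Lambda)\epsilon .$$

(ii) It is an approximate equilibrium point of the entities. No change of $x$ within one level raises $H$ by more than $2\epsilon/N$, and no change of $y$ lowers $H$ by more than $\epsilon$.

(iii) Every probability in $x$ is a multiple of $\epsilon^2/(32nN)$.

The proof is given in Appendix B, Section 5. The algorithm is not told $R'$, $\Lambda$ or the sensitivity. Its bound on the number of sweeps involves neither nature's probabilities nor the number of sets in $R$.

Property 1 now gives the guarantee sought in reference 1.

**Corollary 1:** The returned strategy satisfies $Q(x)\ge v(R)-rs(x,y)-2\epsilon$. If $R$ has perfect recall, $x$ is a $2\epsilon$-$R$-solution.

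## CHAPTER 4. SHARPNESS OF THE BOUND

### 4.0 Introduction

In this chapter we will show that the sum $\sum_k\tau_k$ cannot be replaced by a smaller multiple of itself. There are two separate obstacles: a better behavior strategy may not exist, and one which exists may be hard to find.

Throughout, we fix $N\ge2$ and positive rationals $c_2,\dots,c_N$ with sum $c\le1$.

### 4.1 Chain Games

A *chain game* is built from a bipartite graph, a finite set $L$ of labels, a finite set $\mathcal S$, and a function $g$ with values in $\{0,1\}$. It is played as follows.

(i) The antagonist secretly chooses $S\in\mathcal S$.

(ii) Nature draws edges $e_k=(s_k,t_k)$, for $k=2,\dots,N$, independently and uniformly.

(iii) At level $k=1,\dots,N$ the protagonist knows only $k$, $t_k$ and $s_{k+1}$. He chooses a label $b_k$ for $t_k$ and a label $a_{k+1}$ for $s_{k+1}$. Items whose index lies outside $2,\dots,N$ are omitted.

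(iv) The payoff is $\sum_{k=2}^Nc_k\,g(e_k,a_k,b_k,S)$.

**Property 2:** In a chain game, $\tau_1=0$ and $\tau_k\le c_k$ for $k\ge2$, about every pair $(x,y)$.

**Proof:** At level 1 there is only one belief. At level $k\ge2$, the conditional law of $S$ and the edges, given the information set, does not depend on the protagonist's earlier choices. His later choices depend only on later edges. Therefore

$$U\big(\nu,(b,a)\big)=C_\nu+c_k\,\varphi_\nu(b)+\psi(a),$$

where $C_\nu$ is a constant, $0\le\varphi_\nu\le1$, and $\psi$ does not depend on $\nu$. The regret is the sum of a term in $[0,c_k]$ and a term independent of $\nu$. ∎

### 4.2 The Two Obstacles

**Theorem 3:** Let $0<\delta<1$. Consider the games satisfying Assumptions 1–3, with $N$ levels, in which $\tau_1=0$ and $\tau_k\le c_k$ about every pair.

(i) In one such game, every behavior strategy on $R$ has quality at most $v(R)-(1-\delta)c$.

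(ii) Unless P = NP, no polynomial-time algorithm finds, in every such game, a behavior strategy on $R$ of quality at least $v(R)-(1-\delta)c$. This remains true when the antagonist has no moves.

The proof is given in Appendix B, Section 6. Part (i) uses a many-label form of the miscoordination example of Wichardt [19]. Part (ii) uses the usual reading of a two-prover game as a decision problem without recall.

Since $\bar\tau\le c$ in these games, the coefficient 1 of $\bar\tau$ in Theorem 2 is best possible. For $N=2$ we also have $rs\le2c$, so the coefficient of $rs$ in Corollary 1 cannot be lowered below $1/2$. We do not settle the range between $1/2$ and 1 for $rs$.

## CHAPTER 5. TWO FAMILIES OF SCHEMES WITH SMALL SENSITIVITY

### 5.0 Introduction

In this chapter $R'$ is the complete scheme, so that $v(R')$ is the value of the game with full memory. The first family shows that Theorem 2 covers a known class. The second requires no correspondence between plays. The proofs are given in Appendix B, Section 7.

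### 5.1 Skew Well-Formed Schemes

Suppose that, whenever two sets $J,J'$ of $R'$ lie in the same set $I$ of level $k$, there is a bijection $\phi$ from the plays through $J$ to the plays through $J'$ such that:

(i) $\phi$ preserves the antagonist's sequence, and also the protagonist's list of $R$-information sets and choices from $I$ onward;

(ii) $\phi$ multiplies nature's probability by a constant; and

(iii) $|h(z)-\alpha h(\phi z)-\alpha_0|\le\eta_k$ for all $z$, where $\alpha_0$ and $\alpha\in(0,\Lambda]$ are constants depending on $J$ and $J'$.

These conditions include the skew well-formed games of reference 9 in which the scale factors are positive and the antagonist has perfect recall.

**Property 3:** For such a scheme, $\bar\tau\le2\sum_k\eta_k$.

### 5.2 Forgetting Old Private Signals

Consider a game of $N$ stages in which each player has a hidden state from a finite set. The initial states are independent. In each stage:

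(i) the two states make independent Markov transitions, under probabilities which may depend on the alternatives chosen so far;

(ii) each player privately receives a signal whose law depends only on his own new state;

(iii) the protagonist, and then the antagonist, choose alternatives in public; and

(iv) a non-negative payoff, determined by the two states and the two alternatives, is added to a total which never exceeds 1.

Suppose that all transition probabilities of the protagonist's state lie in $[p_-,p_+]$, with $p_->0$. Let $R$ retain the public alternatives but only the last $w\ge1$ signals.

**Property 4:** For this scheme, with $\Lambda=1$, we have $\bar\tau\le2N(1-p_-/p_+)^w$.

For fixed $p_-/p_+$, the algorithm therefore finds a $3\epsilon$-solution which remembers only $O(\log(2N/\epsilon))$ signals.

### 5.3 Summary and Conclusions

On every admissible scheme, a behavior strategy whose loss is at most its regret-sensitivity plus $2\epsilon$ can be found in time polynomial in the size of the game and in $1/\epsilon$. In the worst case this bound cannot be improved by any constant factor.

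The result has the following limits.

(i) The running time is polynomial in the size of the full tree. On perfect-recall schemes, linear programming remains preferable.

(ii) The supremum $\bar\tau$ ranges over all plans of the antagonist. It can be large when he has seen what the protagonist forgets, as he has in the medical game of reference 1. The useful bound is then the one about the returned pair.

(iii) We prove nothing about the convergence of the extended fictitious play heuristic of reference 1. Theorem 2 replaces it with a different algorithm.

## LIST OF REFERENCES

1. Utgoff, V. A., and Kashyap, R. L., "On Behavior Strategy Solutions in Finite Extended Decision Processes," TR-EE 70-24, Purdue University, 1970.
2. Koller, D., and Megiddo, N., "The Complexity of Two-Person Zero-Sum Games in Extensive Form," *Games and Economic Behavior*, Vol. 4, 1992.
3. von Stengel, B., "Efficient Computation of Behavior Strategies," *Games and Economic Behavior*, Vol. 14, 1996.
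4. Heinrich, J., Lanctot, M., and Silver, D., "Fictitious Self-Play in Extensive-Form Games," ICML, 2015.
5. Abernethy, J., Lazarsfeld, J., and Wibisono, A., "Arbitrarily Slow Polynomial Convergence of Fictitious Play," arXiv:2610.08768, 2026.
6. Tewolde, E., et al., "Imperfect-Recall Games: Equilibrium Concepts and Their Complexity," IJCAI, 2024.
7. Carminati, L., et al., "Efficient Representations for Team and Imperfect-Recall Equilibrium Computation," arXiv:2605.01841, 2026.
8. Zheng, R., Sim, R., and Varvitsiotis, A., "Solving Imperfect-Recall Games via Sum-of-Squares Optimization," arXiv:2602.21722, 2026.
9. Lanctot, M., Gibson, R., Burch, N., Zinkevich, M., and Bowling, M., "No-Regret Learning in Extensive-Form Games with Imperfect Recall," ICML, 2012.
10. Kroer, C., and Sandholm, T., "Imperfect-Recall Abstractions with Bounds in Games," ACM EC, 2016.
11. Kroer, C., and Sandholm, T., "A Unified Framework for Extensive-Form Game Abstraction with Bounds," NeurIPS, 2018.
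12. Čermák, J., Lisý, V., and Bošanský, B., "Automated Construction of Bounded-Loss Imperfect-Recall Abstractions in Extensive-Form Games," *Artificial Intelligence*, Vol. 282, 2020.
13. Anagnostides, I., Kalogiannis, F., Panageas, I., Vlatakis-Gkaragkounis, E.-V., and McAleer, S., "Algorithms and Complexity for Computing Nash Equilibria in Adversarial Team Games," ACM EC, 2023.
14. Giang-Tran, K.-H., Shafiee, S., and Ho-Nguyen, N., "Projection-Free Algorithms for Minimax Problems," arXiv:2603.29870, 2026.
15. Kakade, S., and Langford, J., "Approximately Optimal Approximate Reinforcement Learning," ICML, 2002.
16. Bagnell, J. A., Kakade, S., Ng, A., and Schneider, J., "Policy Search by Dynamic Programming," NIPS, 2003.
17. Nesterov, Y., "Smooth Minimization of Non-Smooth Functions," *Mathematical Programming*, Vol. 103, 2005.
18. Zhao, R., and Freund, R. M., "Analysis of the Frank–Wolfe Method for Convex Composite Optimization Involving a Logarithmically-Homogeneous Barrier," *Mathematical Programming*, Vol. 199, 2023.
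19. Wichardt, P. C., "Existence of Nash Equilibria in Finite Extensive Form Games with Imperfect Recall: A Counterexample," *Games and Economic Behavior*, Vol. 63, 2008.
20. Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M., "Proof Verification and the Hardness of Approximation Problems," *Journal of the ACM*, Vol. 45, 1998.
21. Raz, R., "A Parallel Repetition Theorem," *SIAM Journal on Computing*, Vol. 27, 1998.
22. Cappé, O., Moulines, E., and Rydén, T., *Inference in Hidden Markov Models*, Springer, 2005.

## APPENDIX A. NOTES

### 1. Why an Equilibrium Point of the Entities Is Not Enough

Let the protagonist alone move, with perfect recall. He may stop and receive $1/2$, or continue and then choose between payoffs 1 and 0.

Consider the strategy "stop, and choose 0 if play continues." Neither entity can gain by changing its own choice, and the recall-sensitivity is zero. Yet the strategy loses $1/2$. This contradicts Theorem 4 of reference 1. The faulty step there is the passage from (B5.4) to (B5.5), which drops the probability of an information set.

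One could force every alternative to have probability at least $\eta$. An information set may then still have probability of order $\eta^{N-1}$, and an equilibrium must be computed to that accuracy before it says anything about the set. The sweep avoids this exponential requirement.

### 2. A Weighted Form of the Sensitivity

By (B.1) below, Theorems 1 and 2 remain true with $\tau(x,y)$ replaced by the quantity

$$\max_\pi\ \sum_JP_{\pi,y}(J)\Big[r(\omega_J)-\Lambda\inf_{\nu\in B(I)}r(\nu)\Big],$$

which is never larger. Here $\omega_J=P_{\pi,y}(\cdot\,|\,J)$, and $I$ is the set of $R$ containing $J$.

## APPENDIX B. PROOFS

### 1. Proof of Theorem 1 (Section 2.4)

Let $\pi$ be a pure strategy on $R'$, and let $V$ be computed from $(x,y)$. On any play $z$, the difference $h(z)-H(x,y)$ is the sum of the increments $V(ma)-V(m)$ along $z$.

Take expectations under $(\pi,y)$. The increments at the moves of nature and of the antagonist have conditional mean zero. Group the remaining increments by the sets $J$ of $R'$ having positive probability. With $\omega_J=P_{\pi,y}(\cdot\,|\,J)$ and $I\supseteq J$, we obtain

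$$H(\pi,y)-H(x,y)=\sum_JP_{\pi,y}(J)\Big[U(\omega_J,\pi(J))-\sum_ax(a|I)U(\omega_J,a)\Big]\le\sum_JP_{\pi,y}(J)\,r(\omega_J). \tag{B.1}$$

If $J$ has level $k$, Definitions 1 and 2(b) give $r(\omega_J)\le\tau_k+\Lambda\epsilon/N$. The sets of one level are disjoint events, so

$$H(\pi,y)\le H(x,y)+\tau(x,y)+\Lambda\epsilon .$$

The quality of a mixed strategy is at most its return against $y$. Hence $v(R')\le\max_\pi H(\pi,y)$, and Definition 2(a) gives (2.1). ∎

### 2. Proof of Lemma 1 (Section 3.2)

Put $\rho_\sigma=q_\sigma/y_\sigma\ge0$ and $\Delta=H(x,q)-H(x,y)\le1$. The hypothesis reads

$$\mu\sum_\sigma(\rho_\sigma-1)-\Delta>\gamma ,$$

and the step changes $\Phi$ by

$$\beta\Delta-\mu\sum_\sigma\ln\big(1+\beta(\rho_\sigma-1)\big). \tag{B.2}$$

If $\mu\sum\rho_\sigma\le2$, let $\bar\rho=\rho$. Otherwise let $\bar\rho$ be $\rho$ scaled down so that $\mu\sum\bar\rho_\sigma=2$. Since $n\mu\le1/2$ and $\gamma<1/2$, in both cases

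$$\mu\sum_\sigma(\bar\rho_\sigma-1)-\Delta\ge\gamma,\qquad \mu\sum_\sigma(\bar\rho_\sigma-1)^2\le\mu\Big(\sum_\sigma\bar\rho_\sigma\Big)^2+n\mu\le\frac5\mu .$$

Replacing $\rho$ by $\bar\rho$ can only increase (B.2). Now use $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, which applies because $\beta\le1/2$. We find that (B.2) is at most

$$-\beta\gamma+5\beta^2/\mu=-\beta\gamma/2 .$$

∎

### 3. Proof of Lemma 2 (Section 3.2)

Let $q\in Y$ and $\rho_\sigma=q_\sigma/y_\sigma$. Since $G(x,y)\le\gamma$,

$$H(x,q)\ge H(x,y)-\gamma+\mu\sum_\sigma(\rho_\sigma-1).$$

Also $H(x',q)=H(x,q)+\sum_\sigma d_\sigma\rho_\sigma$. Therefore

$$H(x',q)\ge H(x,y)-\gamma+\sum_\sigma\big[(\mu+d_\sigma)\rho_\sigma-\mu\big]. \tag{B.3}$$

Each $\mu+d_\sigma$ is positive, and (i) follows.

Now let $q$ be positive, and subtract $\mu\sum\ln q_\sigma$ from both sides of (B.3). With $t_\sigma=(1+d_\sigma/\mu)\rho_\sigma$, this gives

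$$\Phi(x',q)\ge\Phi(x,y)-\gamma+\mu\sum_\sigma\Big[(t_\sigma-1-\ln t_\sigma)+\ln\Big(1+\frac{d_\sigma}{\mu}\Big)\Big].$$

We have $t_\sigma-1-\ln t_\sigma\ge0$. Since $|d_\sigma|\le\mu/2$, we also have $\mu\ln(1+d_\sigma/\mu)\ge d_\sigma-d_\sigma^2/\mu$. Finally, $\Phi(x,y)\ge\Phi_*(x)$. Taking the infimum over $q$ proves (ii). ∎

### 4. Proof of Lemma 3 (Section 3.3)

Each transfer adds at most $\lambda$ to $M$, so $M<2\lambda$.

Consider a transfer at a set $I$ of level $k$. No set of lower level has yet been changed. Hence each move of $I$ has the same probability under the current $(x',y)$ as under $(x,y)$. No play meets $I$ twice, so the transfer raises $H(x',y)$ by exactly

$$\lambda P_{x,y}(I)\,\big[U(\nu_I,a^*)-U(\nu_I,a)\big]\ \ge\ \kappa\lambda P_{x,y}(I).$$

It removes probability $\lambda P_{x,y}(I)$ from the plays which use $a$ at $I$, and adds the same amount to those which use $a^*$. Summing over the transfers gives both inequalities.

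The numbers $U(\nu_I,a)$ depend on $x'$ only through levels above $k$, which are not changed after $I$ is visited. In a completed sweep, every alternative left with positive probability at $I$ is thus within $\kappa$ of the best under the final $x'$. Hence $r(\nu_I)\le\kappa$. ∎

### 5. Proof of Theorem 2 (Section 3.5)

The plan $y$ is positive initially and remains so. The probabilities of $x$ remain multiples of $\lambda=\epsilon^2/(32nN)$, which proves (iii).

Every sweep begins with $G(x,y)\le\gamma$. The number $y_\sigma F_\sigma(x)$ is the sum of $P_{x,y}(z)h(z)$ over the plays with sequence $\sigma$, and $0\le h\le1$. Lemma 3 therefore gives

$$\sum_\sigma d_\sigma\ge\kappa M,\qquad \sum_\sigma|d_\sigma|\le2M<4\lambda\le\mu/4 . \tag{B.4}$$

So Lemma 2 applies to every sweep.

*Number of sweeps.* In an interrupted sweep, $\lambda\le M<2\lambda$. Thus

$$\mu^{-1}\sum_\sigma d_\sigma^2\le\frac{4M^2}{\mu}\le\frac{8\lambda M}{\mu}=\frac{\kappa M}{2}.$$

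By Lemma 2(ii),

$$\Phi_*(x')-\Phi_*(x)\ge\frac{\kappa M}{2}-\gamma\ge\frac{\kappa\lambda}{4}.$$

Since $0\le H\le1$, any two values of $\Phi_*$ differ by at most 1. The number of interrupted sweeps is therefore at most $4/(\kappa\lambda)=128\,nN^2/\epsilon^3$.

*Number of averaging steps.* We always have $\Phi\ge0$. Initially each $y_\sigma\ge1/n$, so $\Phi\le1+\ln n$. By (B.4), each interrupted sweep raises $\Phi(x,y)$ by at most $4\lambda$, for a total of at most $16/\kappa$. By Lemma 1, the number of averaging steps in the whole run is at most

$$\frac{2\,(1+\ln n+16/\kappa)}{\beta\gamma},$$

which is polynomial in $n$, $N$ and $1/\epsilon$. In particular, the algorithm stops.

*Cost of each step.* An averaging step is one pass of dynamic programming. A sweep evaluates probabilities and conditional returns on the tree, and makes at most $1/\lambda$ transfers at each set.

The entries of $x$ have denominator $1/\lambda$. After $T$ averaging steps, the entries of $y$ have the common denominator $n\beta^{-T}$. Every other number used is given by an arithmetic formula of polynomial size in these entries and the data of the game. All numbers therefore have polynomial length, and the running time is polynomial.

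*The returned pair.* Let the completed sweep take $x$ to $x'$. By (B.4) and Lemma 2(i),

$$H(x',y)\le H(x,y)+4\lambda\le Q(x')+4\lambda+\gamma+n\mu\le Q(x')+\epsilon ,$$

because $n\mu=\epsilon/2$, $4\lambda\le\epsilon/8$ and $\gamma\le\lambda$. This is Definition 2(a).

Lemma 3 gives Definition 2(b), since $\nu_I\in B(I)$ and $\kappa=\epsilon/N$. With Theorem 1, this proves (i). It also proves the antagonist's half of (ii).

Finally, replace $x'$ at level $k$ by distributions $\xi(\cdot|I)$. The gain is $\sum_mP_{x',y}(m)A(m)$, summed over the moves of level $k$, where

$$A(m)=\sum_a\xi(a|I)V(ma)-V(m)\in[-1,1]$$

and $V$ is computed from $(x',y)$. These moves are disjoint events, so by Lemma 3, replacing $P_{x',y}$ by $P_{x,y}$ changes the sum by at most $2M\le\kappa$. After this replacement the sum is at most $\sum_IP_{x,y}(I)\,r(\nu_I)\le\kappa$. The gain is therefore at most $2\kappa=2\epsilon/N$. ∎

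### 6. Proof of Theorem 3 (Section 4.2)

By Property 2, every chain game belongs to the stated class.

(i) Take a graph with one edge and an integer $\ell\ge2/\delta$. Take $|L|\ge2(N-1)\ell/\delta$, and let $\mathcal S$ consist of the subsets of $L$ with at most $(N-1)\ell$ members. Put $g=1$ exactly when $a_k=b_k\notin S$.

A mixed strategy can draw one label uniformly and use it everywhere. Hence $v(R)\ge c(1-\delta/2)$.

Under a behavior strategy, $a_k$ and $b_k$ are independent, since they are chosen at different levels. Let $S$ consist of the labels which some $a_k$ takes with probability above $1/\ell$. Then $S\in\mathcal S$, and $a_k=b_k\notin S$ has probability at most $1/\ell$ for each $k$. The quality is thus at most $c\delta/2$, which proves (i).

(ii) We use the following consequence of references 20 and 21.

**Theorem (Label Cover):** For every $\delta'>0$ there is a finite set $L$ for which the following problem is NP-hard. Given a bipartite graph with a relation on $L\times L$ attached to each edge, distinguish the case in which some labeling of the vertices satisfies every edge from the case in which no labeling satisfies more than a fraction $\delta'$ of the edges.

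Take $\delta'=\delta/2$. Form the chain game in which the antagonist has no move and $g=1$ exactly when $(a_k,b_k)$ satisfies $e_k$. Since $N$ and $L$ are fixed, its size is polynomial.

In the first case $v(R)=c$, so the supposed algorithm returns a strategy of quality at least $\delta c$.

In the second case, fix any behavior strategy and any $k$, and condition on the edges other than $e_k$. Then $a_k$ and $b_k$ are drawn independently, from laws which depend only on $s_k$ and on $t_k$ respectively. This is an average of labelings, so $g$ has mean at most $\delta/2$. Every behavior strategy thus has quality at most $\delta c/2$.

Quality can be evaluated in polynomial time, so the algorithm would distinguish the two cases. ∎

### 7. Proofs of Properties 3 and 4 (Chapter 5)

Fix $x$, $y$ and a set $I$ of level $k$. The complete scheme has perfect recall. Hence the belief $\omega_J$ on a set $J\subseteq I$ is the same for all strategies which reach $J$ against $y$. The set $B'(I)$ consists of these beliefs, and each $\nu\in B(I)$ is a mixture of them.

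*Property 3.* By conditions (i) and (ii), $\phi$ carries the law of the play given $J$ and the choice $a$ to its law given $J'$ and $a$. By condition (iii),

$$\big|U(\omega_J,a)-\alpha_{JJ'}U(\omega_{J'},a)-\alpha_{0,JJ'}\big|\le\eta_k\quad\text{for all }a .$$

Write $\nu=\sum_{J'}\theta_{J'}\omega_{J'}$, and put $\bar\theta=\sum_{J'}\theta_{J'}/\alpha_{JJ'}\ge1/\Lambda$. Apart from a constant, $U(\nu,a)$ differs from $\bar\theta\,U(\omega_J,a)$ by at most $\bar\theta\eta_k$. Hence

$$r(\nu)\ge\bar\theta\,\big[r(\omega_J)-2\eta_k\big],$$

and so $r(\omega_J)\le\Lambda r(\nu)+2\eta_k$. ∎

*Property 4.* If $k\le w$, nothing has been forgotten and $\tau_k=0$. Let $k>w$.

Once the public alternatives are fixed, the probability of a history is a product of two factors. One involves only the protagonist's states and signals, and the other only the antagonist's. Given $J$, the two sides are therefore independent, and the law of the antagonist's side is the same for all $J\subseteq I$.

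Let $f_J$ be the law of the protagonist's current state given $J$. Then

$$U(\omega_J,a)=C_J+\sum_sf_J(s)\,T(s,a).$$

Here $C_J$ is the expected payoff of the earlier stages, and $T(s,a)\in[0,1]$ is the expected payoff from stage $k$ onward. The function $T$ does not depend on $J$, because $x$ uses only what $R$ retains.

We now apply the standard forgetting argument for filters [22]. Given $J$, the protagonist's states from stage $k-w$ to stage $k$ form a Markov chain. Its transition probabilities have the form

$$\frac{p(s,s')\,u(s')}{\sum_{s''}p(s,s'')\,u(s'')},$$

where $p$ is the original transition law and $u(s')$ is the likelihood, given the state $s'$ entered, of the signals from that stage through stage $k$. Both depend only on $I$.

Every row of this matrix dominates $p_-/p_+$ times the single distribution proportional to $u$. Each of the $w$ transitions therefore contracts total variation distance by the factor $1-p_-/p_+$. Any two of the laws $f_J$ are thus within $(1-p_-/p_+)^w$ of each other.

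It follows that, apart from a constant, $U(\omega_J,\cdot)$ and $U(\nu,\cdot)$ differ by at most $(1-p_-/p_+)^w$. The regrets differ by at most twice this amount, and summing over the levels completes the proof. ∎
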